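# HOW CLOSELY CAN THE BEST SIMULTANEOUS ORTHOGONAL TRANSFORMATION TO NEARLY DIAGONAL FORM BE APPROXIMATED?

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

Flury and Gautschi measure the simultaneous deviation of $k$ positive definite $p\times p$ matrices from diagonality by a ratio of determinants $\Phi$, and ask for the orthogonal transformation which minimizes it. We study how closely the global minimum of $\log\Phi$ can be approximated when the weights are equal. Let $\kappa$ be the largest condition number of the matrices.

For fixed $k$ we give a randomized algorithm which uses polynomially many real operations. In expectation, and up to an arbitrarily small additive error, it comes within a factor of order $\min\{(1+\log\kappa)^{k+1}\log p,\ p^2\log^2p\}$ of the minimum.

Conversely, for every $\eta>0$, approximation within $p^{1-\eta}$ is NP-hard already for three matrices. For fixed $k\ge4$, so is approximation within $(1+\log\kappa)^{k-3-\eta}$. The exponents of $\log\kappa$ in the two bounds therefore differ by at most four.

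**Keywords**: diagonalization, common principal components, condition number, approximation algorithms, NP-hardness

## 1. THE PROBLEM

For a positive definite symmetric (p.d.s.) matrix $F$, put $\varphi(F)=\det(\operatorname{diag}F)/\det F$. By Hadamard's inequality, $\varphi(F)\ge1$. Given p.d.s. matrices $A_1,\dots,A_k$ of dimension $p\times p$, $p\ge2$, Flury and Gautschi (1984) seek an orthogonal $B$ minimizing $\Phi=\prod_i\varphi(B^TA_iB)^{n_i}$. The minimizer is the maximum likelihood estimate of common principal components, and the minimum of $\log\Phi$ is the likelihood ratio statistic for that model (Flury 1984). We take all $n_i=1$ (see Remark 1 for other weights) and write

$$L(B)=\sum_{i=1}^k\log\varphi(B^TA_iB),\qquad L_0=\min_{B\in O(p)}L(B).\tag{1.1}$$

The FG-algorithm of Flury and Gautschi is a descent method. For $p=k=2$ they showed that several local minima can occur, and traced the difficulty to large condition numbers. Later methods for this criterion, such as those of Browne and McNicholas (2014) and de Vlaming and Slob (2021), are also local. So is the method of Pham (2001), which drops orthogonality.

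For the least squares criterion, He and Kressner (2024, Theorem 8) proved a global bound. With constant probability, the eigenvectors of a random linear combination of the $A_i$ leave an off-diagonal norm within a factor $O(kp^{3.5})$ of the smallest possible one. Converting such a bound into one for $L$ costs, in addition, a power of the condition number. To our knowledge, no published algorithm has a guarantee for (1.1) that avoids this loss, and no limit on such guarantees has been published.

Let $\kappa$ be the largest spectral condition number of the $A_i$, and put $\ell=1+\log\kappa$. By an *operation* we mean an arithmetic operation or comparison on real numbers, an evaluation of exp or log, a symmetric eigendecomposition, or a random choice with given probabilities.

**Theorem 1**: *Fix $k$. For any p.d.s. $A_1,\dots,A_k$ and $0<\varepsilon<1$, the algorithm of Section 2 uses a number of operations polynomial in $p$, $\ell$ and $\log(1/\varepsilon)$. It returns an orthogonal $B$ with*

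$$\mathbb E\,L(B)\le C_k\min\{\ell^{k+1}\log p,\ p^2\log^2p\}\,(L_0+\varepsilon),\tag{1.2}$$

*where $C_k$ depends only on $k$.*

**Theorem 2**: *Fix $0<\eta<1/2$. For rational p.d.s. matrices, all but one of them diagonal, it is NP-hard to distinguish $L_0\le p^{\eta}$ from $L_0\ge p^{1-\eta}$. This holds in each of the following cases:*

*(a) $k=3$;*

*(b) $k\ge4$ is fixed and $\log\kappa\le p^{\eta+1/(k-3)}$;*

*(c) $k\le C\log p$ and $\kappa\le p^C$, where $C$ is an absolute constant.*

Taking $\eta$ small in (b) gives the following counterpart of (1.2).

**Corollary**: *For fixed $k\ge4$, $\alpha<k-3$ and $\beta\ge0$, it is NP-hard to approximate $L_0$ within a factor $\ell^{\alpha}(\log p)^{\beta}$.*

Thus, for a fixed number of matrices with polynomially bounded condition numbers, a factor polylogarithmic in $p$ can be attained. If either restriction is removed, even $p^{1-\eta}$ is NP-hard.

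We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $k$. A scalar added to a matrix stands for that multiple of $I$. Put

$$X_i=\log A_i,\qquad\psi(s)=e^s-1-s,\qquad\rho(s)=1-e^{-s^2},$$

$$w_i(b)=\log[(b^TA_ib)(b^TA_i^{-1}b)].$$

We will use the elementary inequalities $\rho(s)\le\min(1,s^2)\le3\psi(s)$, $\rho(2s)\le4\rho(s)$ and $\psi(s)\ge|s|-1$.

**Lemma 1**: *Let $B=(b_1,\dots,b_p)$ be orthogonal. Let $x_{ji}=\log b_j^TA_ib_j$, and let $R_i$ be the correlation matrix belonging to $B^TA_iB$. Then*

$$L(B)=\sum_{i,j}(x_{ji}-b_j^TX_ib_j)=\sum_{i,j}b_j^T\psi(X_i-x_{ji})b_j=\sum_i\operatorname{tr}\psi(\log R_i),\tag{1.3}$$

*all terms being nonnegative, and*

$$\max_j\sum_iw_i(b_j)\le L(B)\le\sum_{i,j}w_i(b_j).\tag{1.4}$$

**Proof**: The equations (1.3) follow in turn from $\log\det A_i=\operatorname{tr}X_i$, from $b_j^Te^{X_i-x_{ji}}b_j=1$, and from $\operatorname{tr}R_i=p$. The first two sums agree term by term.

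We have $\exp w_i(b_j)=(R_i^{-1})_{jj}\le1/\det R_i$, because principal minors of $R_i$ are at most 1. Finally, $\sum_jw_i(b_j)=\log\varphi(B^TA_iB)+\log\varphi(B^TA_i^{-1}B)$. This proves the lemma.

Formula (1.3) shows the main obstacle. Since $\psi$ grows exponentially, a very small component of $b_j$ along a large eigenvalue can be very expensive. Such components have to be removed while $B$ is kept exactly orthogonal.

## 2. THE SRV-ALGORITHM

The algorithm has three parts.

- The S-algorithm finds a starting basis for a bounded version of (1.3).
- The R-algorithm removes the expensive components from this basis and restores orthogonality. It is run in a full and in a short version.
- The V-algorithm builds another basis by maximizing volumes. It is needed only for the second bound in (1.2).

Of the three resulting orthogonal matrices, the one with the smallest $L$ is returned.

### The S-algorithm

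*step* S1: Let $\mathcal X$ consist of the at most $p^k$ points $x\in\mathbb R^k$ such that $x_i$ is an eigenvalue of $X_i$ for every $i$. Find a feasible solution, optimal to within $\varepsilon$, of

$$\text{minimize }\sum_{x\in\mathcal X}\sum_i\operatorname{tr}[M_x\,\rho(X_i-x_i)]\quad\text{subject to }M_x\succeq0,\ \ \sum_xM_x=I.\tag{2.1}$$

*step* S2: Write each $M_x$ as a sum of at most $p$ matrices $v_av_a^T$, and give these vectors the label $x_a=x$. Let $V$ have all the $v_a^T$ as its rows, so that $V^TV=I$. Put $P\leftarrow VV^T$.

*step* S3: For $j=1,\dots,p$, draw an index $a$ with probability $P_{aa}/\operatorname{tr}P$, and put

$$z_j\leftarrow Pe_a/\sqrt{P_{aa}},\qquad u_j\leftarrow V^Tz_j,\qquad y_j\leftarrow x_a,\qquad P\leftarrow P-z_jz_j^T.$$

The $z_j$ form an orthonormal basis of the range of $V$, so $U=(u_1,\dots,u_p)$ is orthogonal. We measure its quality by

$$\Delta=\sum_{i,j}u_j^T\rho(X_i-y_{ji})u_j.\tag{2.2}$$

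Problem (2.1) is a semidefinite program with bounded data and the strictly feasible point $M_x=I/|\mathcal X|$. Interior point methods solve it in polynomially many operations (Vandenberghe and Boyd 1996). Step S3 is the sampling procedure for determinantal processes of Hough et al. (2006). Selected columns of a projector were used to construct localized bases by Damle, Lin and Ying (2015).

### The R-algorithm

*step* R1: Put $\delta=3^{-k}/100$. Assign each $j$ to a point $c\in\delta\mathbb Z^k$ nearest to $y_j$, called its *cell*. Let $m$ be the number of occupied cells, and let $U_c$ consist of the columns assigned to $c$. Put $\theta=\delta^2/m$.

*step* R2: Let $Q_{ci}$ be the spectral projector of $X_i$ for the interval $[c_i-3\delta,c_i+3\delta]$. Put

$$T_c=\sum_i(I-Q_{ci})(e^{-c_i}A_i+e^{c_i}A_i^{-1}),\qquad K_c=T_c(\theta+T_c)^{-1}.\tag{2.3}$$

*step* R3: Let $r_c$ be the number of eigenvalues exceeding 1 of

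$$J_c=U_c^T\Big(\delta^{-2}K_c+\theta^{-1}\sum_i(I-Q_{ci})\Big)U_c.\tag{2.4}$$

Find a product $O_c$ of at most $r_c$ Householder reflections whose first $r_c$ columns span the corresponding eigenspace. Delete the first $r_c$ columns of $U_cO_c$, and call the remaining matrix $\tilde U_c$. Its columns keep the labels $y_j$ of their positions.

*step* R4: Put $C_c=(I-K_c)\tilde U_c$. Place the blocks $C_c$ side by side to form $C$, and the blocks $\tilde U_c$ to form $\tilde U$. Complete $C(C^TC)^{-1/2}$ in any way to an orthogonal matrix $B$.

This is the *full version*. In the *short version* we put $\theta=1$ and omit step R3, so that $\tilde U_c=U_c$. The short version is abandoned if $C$ is singular. The orthogonalization in step R4 is that of Löwdin (1950).

### The V-algorithm

*step* V1: Put $A_{k+i}=A_i^{-1}$. Consider all $x\in\mathbb Z^{2k}$ with $\lfloor\log\lambda_{\min}(A_s)\rfloor\le x_s\le\log\lambda_{\max}(A_s)$ for every $s$. With $\bar x$ denoting the mean of the $x_s$, put

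$$W_x=\frac1{2k}\sum_{s=1}^{2k}e^{\bar x-x_s}A_s.$$

*step* V2: For $j=1,\dots,p$, choose $v_j$ in the union of the ellipsoids $\{v:v^TW_xv\le1\}$ so as to maximize its distance $h_j$ from $\operatorname{span}(v_1,\dots,v_{j-1})$. This requires one generalized symmetric eigenvalue problem for each $x$.

*step* V3: Obtain $B$ from $v_1,\dots,v_p$ by the Gram–Schmidt process.

Step V2 is the usual greedy method for maximizing a volume (see Çivril and Magdon-Ismail 2009). There are at most $(\ell+1)^{2k}$ vectors $x$, so all three parts meet the operation count of Theorem 1.

## 3. ACCURACY OF THE SRV-ALGORITHM

Throughout this section, $B_0=(b_1^0,\dots,b_p^0)$ is a minimizer of $L$. The symbols $x^0_{li}$ and $R_i$ denote the quantities of Lemma 1 for $B_0$.

### 3.1 Accuracy of the S-algorithm

If $\omega$ is normal with mean 0 and variance 2, then

$$2\rho(s-s')=\mathbb E_\omega[(\cos\omega s-\cos\omega s')^2+(\sin\omega s-\sin\omega s')^2].\tag{3.1}$$

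Linear inequalities between squared differences $(g(s)-g(s'))^2$, if valid for all real functions $g$, therefore carry over to $\rho$.

**Lemma 2**: $\mathbb E\Delta\lesssim(L_0+\varepsilon)\log p$.

**Proof**: Replace each $x^0_{li}$ by a nearest eigenvalue of $X_i$. This at most doubles its distance from every eigenvalue. The matrices $b_l^0b_l^{0T}$, with the new labels, give a feasible solution of (2.1). By (1.3) its value is at most $12L_0$.

Now fix $i$ and a real function $g$. Put $Z=\operatorname{diag}(g(x_{ai}))$ and

$$\mathcal E(P)=\|ZP-PZ\|_F^2=\sum_{a,a'}P_{aa'}^2(Z_{aa}-Z_{a'a'})^2.$$

Suppose that the current projector $P$ in step S3 has rank $n$. Conditionally on $P$,

$$\mathbb E\,z_jz_j^T=P/n,\qquad\mathbb E\|(Z-g(y_{ji}))z_j\|^2=\mathcal E(P)/n.\tag{3.2}$$

The number $\mathcal E(z_jz_j^T)$ is twice the variance of $Z_{aa}$ under the weights $z_{ja}^2$. It is therefore at most $2\|(Z-g(y_{ji}))z_j\|^2$. Expanding the quadratic form $\mathcal E$ gives

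$$\mathbb E\,\mathcal E(P-z_jz_j^T)\le\mathcal E(P)-\frac2n\mathcal E(P)+\frac2n\mathcal E(P)=\mathcal E(P).$$

With $H_p=1+\frac12+\dots+\frac1p$, it follows from (3.2) that

$$\mathbb E\sum_j\|(Z-g(y_{ji}))z_j\|^2\le H_p\,\mathcal E(VV^T).$$

Put $F=ZV-Vg(X_i)$. Then $ZVV^T-VV^TZ=FV^T-VF^T$, so that $\mathcal E(VV^T)\le4\|F\|_F^2$. Also,

$$V(g(X_i)-g(y_{ji}))u_j=(Z-g(y_{ji}))z_j-Fu_j.$$

Hence

$$\mathbb E\sum_j\|(g(X_i)-g(y_{ji}))u_j\|^2\le(8H_p+2)\sum_a\|(g(X_i)-g(x_{ai}))v_a\|^2,$$

the last sum being $\|F\|_F^2$. Applying (3.1) and summing over $i$ gives $\mathbb E\Delta\le(8H_p+2)(12L_0+\varepsilon)$. This proves the lemma.

### 3.2 Accuracy of the R-algorithm

Let $r$ be the total number of eigenvalues of $R_1,\dots,R_k$ that are smaller than $1/2$. Since $\psi(-\log2)>1/6$, formula (1.3) gives $r\le6L_0$. Put

$$\tau=(\Delta+L_0)/\theta+mr.\tag{3.3}$$

The term $mr$ arises because each small eigenvalue may spoil one direction in every cell.

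**Lemma 3**: *In both versions, $\sum_c\operatorname{tr}(U_c^TK_cU_c)\lesssim\tau$.*

**Proof**: Let $B_c$ consist of the columns $b_l^0$ with $\max_i|x^0_{li}-c_i|\le2\delta$, and put $P_c=B_cB_c^T$. Each column occurs in at most $5^k$ of the $B_c$.

We first compare $U_c$ with $B_c$. For any real function $g$,

$$(g(x^0_{li})-g(y_{ji}))\,u_j^Tb_l^0=u_j^T(g(x^0_{li})-g(X_i))b_l^0+b_l^{0T}(g(X_i)-g(y_{ji}))u_j.$$

Square, sum, and use (3.1) and (1.3). This gives

$$\sum_{i,j,l}(u_j^Tb_l^0)^2\rho(x^0_{li}-y_{ji})\le6L_0+2\Delta.$$

If $j$ belongs to cell $c$ and $b_l^0$ is not a column of $B_c$, then $|x^0_{li}-y_{ji}|>\delta$ for some $i$. Consequently,

$$\sum_c\|(I-P_c)U_c\|_F^2\lesssim\Delta+L_0.\tag{3.4}$$

Next we estimate $T_c$ on the range of $B_c$. We have $T_c=\sum_{i,\pm}(\Gamma_{ci}^\pm)^T\Gamma_{ci}^\pm$, where

$$\Gamma_{ci}^\pm=(I-Q_{ci})e^{\pm(X_i-c_i)/2}.$$

If $|\xi-c_i|>3\delta$ and $|x-c_i|\le2\delta$, then $e^{\xi-c_i}\lesssim\psi(\xi-x)$. By (1.3), therefore,

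$$\sum_{c,i}\|\Gamma_{ci}^+B_c\|_F^2\lesssim L_0.\tag{3.5}$$

To treat $\Gamma_{ci}^-$, put $\Lambda_i=\operatorname{diag}(e^{x^0_{li}})$ and

$$F_i=A_i^{1/2}B_0\Lambda_i^{-1/2}-A_i^{-1/2}B_0\Lambda_i^{1/2}.$$

Then $F_i^TF_i=R_i+R_i^{-1}-2I$. For $\lambda\ge1/2$ we have $\lambda+\lambda^{-1}-2\le3\psi(\log\lambda)$. Splitting along the eigenvectors of $R_i$ gives $F_i=F_i'+F_i''$, with

$$\sum_i\|F_i'\|_F^2\le3L_0,\qquad\sum_i\operatorname{rank}F_i''\le r.$$

Let $F_{ci}$ consist of the columns of $F_i$ belonging to $B_c$, and let $\Lambda_{ci}$ be the corresponding block of $e^{-c_i}\Lambda_i$. Its diagonal entries lie between $e^{-2\delta}$ and $e^{2\delta}$, and

$$\Gamma_{ci}^-B_c=\Gamma_{ci}^+B_c\Lambda_{ci}^{-1}-(I-Q_{ci})F_{ci}\Lambda_{ci}^{-1/2}.\tag{3.6}$$

Stack the $2k$ matrices $\Gamma^\pm_{ci}B_c$ vertically. By (3.5) and (3.6), the result has the form $G_c'+G_c''$, where $\sum_c\|G_c'\|_F^2\lesssim L_0$ and $\operatorname{rank}G_c''\le r$.

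We now use $K_c\preceq T_c/\theta$ on the kernel of $G_c''$, and $K_c\preceq I$ on its orthogonal complement. This yields

$$\operatorname{tr}(B_c^TK_cB_c)\le\|G_c'\|_F^2/\theta+r.$$

Finally, $\|K_c^{1/2}U_c\|_F\le\|K_c^{1/2}B_c\|_F+\|(I-P_c)U_c\|_F$. Squaring, summing and using (3.4) proves the lemma.

For the columns retained in $C$, put $D_i=\operatorname{diag}(e^{y_{ji}})$ and

$$Y_i^\pm=A_i^{\pm1/2}CD_i^{\mp1/2}.\tag{3.7}$$

**Lemma 4**: *In both versions, $\|Y_i^\pm-\tilde U\|_F^2\lesssim\tau$. In the full version, moreover, $\sum_cr_c\lesssim\tau$ and $\|Y_i^\pm-\tilde U\|\le1/10$.*

**Proof**: If $j$ belongs to cell $c$, then $\rho(\delta)(I-Q_{ci})\preceq\rho(X_i-y_{ji})$. Together with Lemma 3, this gives $\sum_cr_c\le\sum_c\operatorname{tr}J_c\lesssim\tau$.

The matrix $O_c-I$ has rank at most $r_c$, so $\|O_c-I\|_F^2\le4r_c$. Since $0\le\rho\le1$, the sum (2.2) formed with $\tilde U$ in place of $U$ is $\lesssim\tau$. Furthermore, $K_c^2\preceq K_c$ and

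$$(I-K_c)T_c(I-K_c)=\theta K_c(I-K_c)\preceq\theta K_c.\tag{3.8}$$

By Lemma 3, both $\|C-\tilde U\|_F^2$ and $\sum_c\|T_c^{1/2}C_c\|_F^2$ are $\lesssim\tau$. In particular, the sum (2.2) formed with the columns of $C$ is $\lesssim\tau$. For $j$ in cell $c$,

$$(e^{\pm(X_i-y_{ji})/2}-I)^2\preceq2\rho(X_i-y_{ji})+2T_c.$$

This is seen by treating the ranges of $Q_{ci}$ and $I-Q_{ci}$ separately, using only the $i$-th term of $T_c$. Hence $\|Y_i^\pm-C\|_F^2\lesssim\tau$, and the first assertion follows.

It remains to bound the spectral norm in the full version. Step R3, (3.8) and the inequality $I-Q_{ci}\preceq T_c$ give

$$\|K_c\tilde U_c\|\le\delta,\qquad\|(I-Q_{ci})\tilde U_c\|\le\sqrt\theta,\qquad\|(I-Q_{ci})C_c\|\le\|T_c^{1/2}C_c\|\le\sqrt\theta.\tag{3.9}$$

Put $E_c=\tilde U_c-C_c=K_c\tilde U_c$ and $\Pi_c=Q_{c1}\cdots Q_{ck}$. The identity $I-\Pi_c=\sum_iQ_{c1}\cdots Q_{c,i-1}(I-Q_{ci})$ shows that $\|E_c-\Pi_cE_c\|\le2k\sqrt\theta$.

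Every real number lies in at most seven of the intervals $[c_i-3\delta,c_i+3\delta]$. Summing first over $c_k$, then over $c_{k-1}$, and so on, we obtain $\sum_c\Pi_c\Pi_c^T\preceq7^kI$. No commutativity is needed here. Therefore

$$\|\tilde U-C\|\le7^{k/2}\delta+2k\sqrt{m\theta}=(7^{k/2}+2k)\delta\le0.02.\tag{3.10}$$

Let $\bar Y$ be defined like $Y_i^\pm$, with each $y_{ji}$ replaced by its cell coordinate $c_i$. The blocks of $\bar Y-C$ are $(e^{\pm(X_i-c_i)/2}-I)C_c$. We split each of them by means of $Q_{ci}$.

By (3.9), the parts in the range of $I-Q_{ci}$ have norm at most $\sqrt\theta$ each. Together they have norm at most $\sqrt{m\theta}=\delta$.

The other parts have the form $g(X_i-c_i)C_c$, where $|g|\le2\delta$ and $g$ vanishes outside $[-3\delta,3\delta]$. Group them by the value $s$ of $c_i$. The Cauchy–Schwarz inequality bounds their joint norm by

$$\Big\|\sum_{s\in\delta\mathbb Z}g(X_i-s)^2\Big\|^{1/2}\|C\|\le2\sqrt7\,\delta\|C\|\le6\delta.$$

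Finally, $|y_{ji}-c_i|\le\delta/2$ implies $\|Y_i^\pm-\bar Y\|\le\delta$. The total is at most $0.02+8\delta<1/10$. This proves the lemma.

The next lemma shows that orthogonalization preserves these estimates. Its proof uses conjugation by exponential weights, a device going back to Combes and Thomas (1973).

**Lemma 5**: *Suppose that $\|Y_i^\pm-\tilde U\|\le1/10$ and $\|Y_i^\pm-\tilde U\|_F\le\beta$ for both signs. Then $C$ has full column rank, and the columns $b_j$ of $B_1=C(C^TC)^{-1/2}$ satisfy $\sum_jw_i(b_j)\le100\beta^2$.*

**Proof**: We omit the index $i$. Put $G=C^TC$. Then

$$D^{-1/2}GD^{1/2}=(Y^+)^TY^-=I+H,\qquad\|H\|\le0.21,\quad\|H\|_F\le2.1\beta.$$

Thus the eigenvalues of $G$ lie in $[0.79,1.21]$. The binomial series gives $D^{-1/2}G^{-1/2}D^{1/2}=(I+H)^{-1/2}$ and $\|(I+H)^{-1/2}-I\|_F\le3\beta$. Hence the two matrices

$$A^{1/2}B_1D^{-1/2}=Y^+(I+H^T)^{-1/2},\qquad A^{-1/2}B_1D^{1/2}=Y^-(I+H)^{-1/2}$$

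are each within $5\beta$ of $\tilde U$ in Frobenius norm. The $j$-th column of their difference has squared length

$$b_j^TAb_j/D_{jj}+D_{jj}\,b_j^TA^{-1}b_j-2\ge2e^{w(b_j)/2}-2\ge w(b_j).$$

Summing over $j$ proves the lemma.

In the full version, $m\lesssim\ell^k$ and $\tau\lesssim m(\Delta+L_0)$. Each of the $\sum_cr_c$ completing columns has $w_i\le\log\kappa$. By (1.4) and Lemmas 4 and 5, the full version therefore gives

$$L(B)\lesssim\ell\tau\lesssim\ell^{k+1}(\Delta+L_0).\tag{3.11}$$

For the short version, suppose that $\Delta+L_0\le\gamma_k$, where $0<\gamma_k<1/6$ is a sufficiently small constant. Then $r=0$ and $\tau=\Delta+L_0$. The Frobenius bound of Lemma 4 now implies the spectral bound required in Lemma 5. No columns have been deleted, so the short version gives

$$L(B)\lesssim\Delta+L_0\qquad\text{if }\Delta+L_0\le\gamma_k.\tag{3.12}$$

### 3.3 Accuracy of the V-algorithm

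**Lemma 6**: *The V-algorithm gives $L(B)\le p^2(L_0+2k\log(ep))$.*

**Proof**: Let $N(v)$ be the geometric mean of the $2k$ numbers $v^TA_sv$, so that $\sum_iw_i(v)=2k\log N(v)$. We have $N(v)\le v^TW_xv$ for every $x$. For the choice $x_s=\lfloor\log v^TA_sv\rfloor$ we also have $v^TW_xv\le eN(v)$.

It follows that $N(v_j)\le1$. Moreover, by step V2, every $v$ with $N(v)=1$ satisfies $|b_j^Tv|\le\sqrt e\,h_j$.

Rescale the columns of $B_0$ to have $N=1$, and call the result $V_0$. Hadamard's inequality for the rows of $B^TV_0$ gives $|\det V_0|\le(ep)^{p/2}\prod_jh_j$. Using (1.4), we obtain

$$\Sigma:=\sum_{i,j}[w_i(v_j)-4\log h_j]\le\sum_{i,l}w_i(b_l^0)+2kp\log(ep)\le pL_0+2kp\log(ep).\tag{3.13}$$

Every term of $\Sigma$ is nonnegative, since $e^{w_i(v_j)}\ge\|v_j\|^4\ge h_j^4$.

Fix $i$ and put $F=B^TA_iB$. Let $F_n$ be the leading $n\times n$ block of $F$, and $F^{(n)}$ the complementary block. Put

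$$q_{in}=\log\frac{\det F_n\det F^{(n)}}{\det F}=\log[\det F_n\,\det(F^{-1})_n].$$

The columns of $V_n=(v_1,\dots,v_n)$ span the same space as $b_1,\dots,b_n$, and $\det V_n^TV_n=\prod_{j\le n}h_j^2$. Hence

$$q_{in}=\log\frac{\det(V_n^TA_iV_n)\det(V_n^TA_i^{-1}V_n)}{\det(V_n^TV_n)^2}\le\sum_{j\le n}[w_i(v_j)-4\log h_j].$$

Thus $\sum_iq_{in}\le\Sigma$ for each $n$.

The principal minors of a p.d.s. matrix satisfy $\det F_{S\cup T}\det F_{S\cap T}\le\det F_S\det F_T$ (Koteljanskii's inequality; Horn and Johnson 2013, Section 7.8). With $S=\{1,\dots,n+1\}$ and $T=\{n+1,\dots,p\}$, this gives

$$\log\varphi(F)=\sum_{n=1}^{p-1}\log\frac{f_{n+1,n+1}\det F_n}{\det F_{n+1}}\le\sum_{n=1}^{p-1}q_{in}.$$

So $L(B)\le p\Sigma$, and (3.13) proves the lemma.

If $\Delta+L_0>\gamma_k$, the bound of Lemma 6 is $\lesssim(\Delta+L_0)p^2\log p$. Otherwise (3.12) applies. Together with (3.11), this shows that the best of the three matrices always satisfies

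$$L(B)\lesssim\min\{\ell^{k+1},\ p^2\log p\}\,(\Delta+L_0).$$

Taking expectations and using Lemma 2 completes the proof of Theorem 1.

## 4. CONDITIONS UNDER WHICH APPROXIMATION IS HARD

We now prove Theorem 2. The construction forces most columns of a good $B$ to be very close to coordinate vectors. A few of their small components remain free, and exact orthogonality imposes prescribed bilinear equations on them. Each unknown is represented by $M$ columns, which makes an unsolvable system expensive.

### 4.1 A system of bilinear equations

The following problem is NP-complete (Schaefer 1978). Given triples of distinct Boolean variables, decide whether some assignment makes exactly one variable in each triple true.

We translate it into equations between *left* unknowns $\sigma_1,\dots,\sigma_m\in\mathbb R^2$ and *right* unknowns $\tau_1,\dots,\tau_m\in\mathbb R^2$. For each variable $v$, take two left unknowns with first coordinates $\alpha_v,\alpha_v'$ and two right unknowns with first coordinates $\beta_v,\beta_v'$. Require

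$$\alpha_v=\beta_v,\qquad\alpha_v=\beta_v',\qquad\alpha_v'=\beta_v',\qquad\alpha_v'(1-\beta_v)=0.$$

For each triple $\{u,v,w\}$, take a left unknown $(\zeta_1,\zeta_2)$ and require

$$\zeta_1=\beta_u,\qquad\zeta_2=\beta_v,\qquad1-\zeta_1-\zeta_2=\beta_w.$$

Add unused unknowns so that both sides have the same, sufficiently large, number $m$. Each left–right pair occurs in at most one equation. The system can therefore be written as

$$q_{\mu\nu}\big((1,\sigma_\mu),(1,\tau_\nu)\big)=0\qquad(\mu,\nu=1,\dots,m),\tag{4.1}$$

where the $q_{\mu\nu}$ are bilinear forms on $\mathbb R^3\times\mathbb R^3$ with coefficients $0,\pm1$.

A satisfying assignment gives a solution with coordinates 0 and 1. Conversely, suppose that real unknowns of any size satisfy (4.1) to within $10^{-3}$. Then $|\alpha_v'-\beta_v|\le0.003$, and one of $|\alpha_v'|$, $|1-\beta_v|$ is at most $0.032$. So every $\beta_v$ is within $0.04$ of 0 or 1. The sum over each triple is within $0.003$ of 1, and rounding gives a satisfying assignment.

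### 4.2 The matrices

Put $M=m^a$, where the integer $a$ depends on $\eta$ and is chosen below. To every unknown assign a *block* of $M$ *ordinary* indices and two *pivot* indices. Thus $p=2m(M+2)$.

For $z\in\mathbb R^p$ and a left block $\mu$, let $\lambda_\mu(z)\in\mathbb R^3$ consist of the sum of the ordinary coordinates of $z$ in that block, followed by $M$ times its two pivot coordinates. Define $\lambda'_\nu$ in the same way for right blocks. Define the matrix $E$ by

$$z^TEz'=10^5\sum_{\mu,\nu}q_{\mu\nu}(\lambda_\mu(z),\lambda'_\nu(z')).\tag{4.2}$$

Its nonzero entries lie in left rows and right columns, so $E^2=0$.

Each index $l$ receives a *position* $y_l\in\mathbb Z^{k-2}$. Write $d(l,j)=\max_s(y_{ls}-y_{js})$. For some positive integer $g$, we require the following.

1. All positions have the same coordinate sum. Hence $d(l,j)\ge1$ whenever $y_l\ne y_j$.
2. Within a block, the ordinary indices have distinct positions, and $d(l,j)\le g-1$ for all $l,j$.
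3. If $l,j$ lie in different blocks on the same side, then $d(l,j)\ge g+1$.

The pivots take the position of the first ordinary index of their block. The ordinary positions are chosen as follows.

*Case (b).* Put $n=\lceil M^{1/(k-3)}\rceil$ and $g=kn$. In the block numbered $\mu$ on either side, take $M$ distinct points of $\{1,\dots,n\}^{k-3}$ and add $\mu(n+k(g+1))$ to their first coordinate. Append one more coordinate to make the sum zero. Between different blocks, the first coordinates differ by at least $k(g+1)$. Together with the zero sum, this gives condition 3.

*Case (c).* Take the binary digits of the number of the index within its block, and their complements. Append three times the binary digits of the block number, and three times their complements. Here $g=2$, and $k\le10\log M$ for large $m$.

*Case (a).* Use the construction of (b) with $k=4$. The fourth matrix, which is the inverse of the third, will be deleted.

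Put $H=1+\max_{l,j}d(l,j)$. Give each index a *height* $x_l$:

| index | right ordinary | right pivot | left pivot | left ordinary |
|---|---|---|---|---|
| height | $0$ | $g$ | $g+H$ | $2g+H$ |

Let $\Lambda=2^M$ in case (a), and $\Lambda=1$ otherwise. Put $t=\Lambda M^c$, where $c$ is a sufficiently large absolute integer. A quantity is called *negligible* if its norm is at most $\Lambda M^{O(1)}/t$, with an absolute exponent independent of $c$. We write $\approx$ for equality up to a negligible quantity. Since $p\le6M^2$, this relation survives summation over indices and multiplication by matrices with entries $M^{O(1)}$. Put

$$\Theta=\operatorname{diag}(t^{x_l}),\qquad\Theta_s=\operatorname{diag}(t^{y_{ls}}).$$

Call a matrix $N$ *admissible* if $N^2=0$, its entries are $M^{O(1)}$, and $N_{lj}\ne0$ implies $x_l-x_j\ge1+\max_s|y_{ls}-y_{js}|$. For such $N$, put $Z=\Theta^{-1}N\Theta$ and form the Cayley transform

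$$\Omega(N)=\big(I+\tfrac12(Z-Z^T)\big)\big(I-\tfrac12(Z-Z^T)\big)^{-1}.$$

This matrix is orthogonal, with inverse $\Omega(-N)$. By admissibility, $Z$, $\Theta Z^T\Theta^{-1}$ and $\Theta_s(Z-Z^T)\Theta_s^{-1}$ are negligible. Since $(I-N/2)^{-1}=I+N/2$, we obtain

$$\Omega(N)\approx I,\qquad\Theta\Omega(N)\Theta^{-1}\approx I+N,\qquad\Theta_s\Omega(N)\Theta_s^{-1}\approx I.\tag{4.3}$$

The matrix $E$ is admissible. Our instance is

$$A_1=\Omega(E)\Theta^2\Omega(E)^T,\qquad A_2=\Theta^{-2},\qquad A_{2+s}=\Theta_s^2,\tag{4.4}$$

with $A_4$ deleted in case (a). These matrices are rational and can be computed in polynomial time.

### 4.3 The value of the minimum

**Lemma 7**: *If a satisfying assignment exists, then $L_0=O(m\log M)$.*

**Proof**: Take a solution of (4.1) with coordinates 0 and 1, and define three matrices.

- In each ordinary row of left block $\mu$, the matrix $N_1$ has the entries $\sigma_\mu/M$ in the pivot columns of that block. It is zero elsewhere.
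- In each ordinary column of right block $\nu$, the matrix $N_2$ has the entries $\tau_\nu/M$ in the pivot rows of that block. It is zero elsewhere.
- The matrix $F$ is obtained from $E$ by setting all ordinary rows to zero.

All three are admissible. Put

$$B=\Omega(-N_1)\Omega(F)\Omega(N_2),\qquad T=\Theta B\Theta^{-1},\qquad T'=\Theta\Omega(E)^TB\Theta^{-1}.$$

By (4.3),

$$T\approx(I-N_1)(I+F)(I+N_2),\qquad T^{-1}\approx(I-N_2)(I-F)(I+N_1),\qquad T'\approx(I-E)T.$$

These matrices have determinant 1, and $\varphi$ is invariant under diagonal scaling. Hence $A_1$ and $A_2$ together contribute

$$\sum_j\log\|T'e_j\|^2+\sum_j\log\|e_j^TT^{-1}\|^2\tag{4.5}$$

to $L(B)$. By the same reasoning and (4.3), the other matrices contribute a negligible amount.

If $j$ is left ordinary, then $T'e_j\approx e_j$ and $e_j^TT^{-1}\approx e_j^T(I+N_1)$.

If $j$ is right ordinary, then $e_j^TT^{-1}\approx e_j^T$. Put $z'=(I+N_2)e_j$. By (4.1) and (4.2), the ordinary coordinates of $(I+N_1)Ez'$ vanish. Thus $(I+N_1)Ez'=Fz'$, or $Ez'=(I-N_1)Fz'$. It follows that $Te_j\approx(I+E)z'$ and $T'e_j\approx z'$.

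Each ordinary index therefore contributes at most $2/M^2$ to (4.5), up to a negligible amount. Each of the $4m$ pivots contributes $O(\log M)$. This proves the lemma.

**Lemma 8**: *If $L(B)\le M/2$ for some orthogonal $B$, then a satisfying assignment exists.*

**Proof**: Call a column $b$ of $B$ *good* if its contribution to (1.3) is at most 1. At most $M/2$ columns are not good.

Let $b$ be good, and consider one of the diagonal matrices in (4.4). Let $\xi$ be the logarithm of its $l$-th diagonal entry, where $l$ is drawn with probability $b_l^2$. Goodness gives $\mathbb Ee^{\xi-\mathbb E\xi}\le e$. Since $\psi(s)\ge|s|-1$, we get $\mathbb E|\xi-\mathbb E\xi|\le e<3$.

Some value $\xi_0$ of $\xi$ is therefore within 3 of the mean. Distinct values differ by at least $2\log t$, so

$$\Pr(\xi\ne\xi_0)\le3/\log t,\qquad\mathbb Ee^{\xi-\xi_0}\le e^4.\tag{4.6}$$

For large $c$ and $m$ we have $3k/\log t\le1/4$. Hence there is an index $j$ such that at least $3/4$ of the weight of $b$ lies on indices with height $x_j$ and position $y_j$.

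The argument for (4.6) also applies to $A_1$, with $\Omega(E)^Tb$ in place of $b$. Since $\Omega(E)^Tb\approx b$, it selects the same height $x_j$. The second inequality in (4.6) now gives

$$\|t^{-x_j}\Theta\Omega(E)^Tb\|\le e^2,\qquad\|t^{x_j}\Theta^{-1}b\|\le e^2,\qquad|b_l|\le e^2\Lambda\,t^{-d(l,j)}.\tag{4.7}$$

In case (a), the last bound also needs an estimate for the deleted matrix $A_3^{-1}$. By (1.4),

$$b^TA_3^{-1}b\le e^{M/2}/(b^TA_3b)\le2e^{M/2}t^{-2y_{j1}},$$

and the choice $\Lambda=2^M$ covers this.

By (4.7), $b_l$ is negligible unless $(x_l,y_l)=(x_j,y_j)$. An ordinary index is determined by its height and position. The $M$ ordinary rows of $B$ in a block have total squared length $M$, of which the columns that are not good supply at most $M/2$. Therefore every block has an ordinary index $j$ with a good column $b\approx\pm e_j$. Select one such column for each block, and take its sign to be positive.

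For the column $b$ selected for left block $\mu$, put $z=t^{x_j}\Theta^{-1}b$. Then $\|z\|\le e^2$ and $z_j\approx1$. By (4.7) and conditions 1–3, all other left coordinates of $z$ are negligible, except possibly the two pivot coordinates of block $\mu$. Define $\sigma_\mu$ as $M$ times these two coordinates. Then $\lambda_\mu(z)\approx(1,\sigma_\mu)$, and $\lambda_{\mu'}(z)\approx0$ for $\mu'\ne\mu$.

For the column $b'$ selected for right block $\nu$, put $z'=\Theta\Omega(E)^Tb'$. Then $\|z'\|\le e^2$, and (4.3) gives

$$\Theta b'\approx(I+E)z'.$$

The right coordinates of $z'$ thus agree with those of $\Theta b'$ up to negligible terms. As before, (4.7) gives $\lambda'_\nu(z')\approx(1,\tau_\nu)$ for some $\tau_\nu$, and $\lambda'_{\nu'}(z')\approx0$ for $\nu'\ne\nu$.

The columns $b$ and $b'$ are orthogonal. Hence

$$0=z^T\Theta b'\approx z^Tz'+10^5\,q_{\mu\nu}\big((1,\sigma_\mu),(1,\tau_\nu)\big).$$

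Since $|z^Tz'|\le e^4<55$, all equations (4.1) hold to within $10^{-3}$. By Section 4.1, this proves the lemma.

Choose $a$ sufficiently large in terms of $\eta$. For large $m$, the bound of Lemma 7 is then at most $p^\eta$, whereas $M/2\ge p^{1-\eta}$.

In all cases $\kappa\le t^{2(2g+H)}$. In case (b), this gives $\log\kappa\lesssim mM^{1/(k-3)}\log M$, so that $\log\kappa\le p^{\eta+1/(k-3)}$ for large $m$. In case (c) we have $H=4$, so $\kappa\le M^{16c}$. This completes the proof of Theorem 2.

## 5. REMARKS

1. For positive weights $n_i$, the function $\log\Phi$ lies between $(\min n_i)L$ and $(\max n_i)L$. Theorem 1 therefore holds with the additional factor $\max n_i/\min n_i$.

2. An FG iteration does not increase $\Phi$ (Flury and Gautschi 1984, Section 3). The bound (1.2) is thus preserved if the output of the SRV-algorithm is used as the initial approximation for FG.

3. Flury and Gautschi recommend restarting from the eigenvectors of each $A_i$ when the global minimum is in doubt. Unless P = NP, Theorem 2 shows that no deterministic polynomial-time scheme of restarts can guarantee a factor $p^{1-\eta}$ for three matrices. This is a worst-case statement. It says nothing about typical samples from the common principal component model.

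4. Theorem 1 counts real operations, whereas Theorem 2 concerns rational input in the usual bit model. We have not carried out an analysis of rounding errors. The degree of the polynomial in Theorem 1 grows with $k$, and the algorithm has not been tested numerically.

5. Three questions remain open. For $k\ge4$, the bounds on the exponent of $\log\kappa$ are $k-3$ and $k+1$. For fixed $k\ge3$ and unrestricted $\kappa$, the bounds on the exponent of $p$ are 1 and 2. For $k=2$, we do not know whether a factor polylogarithmic in $p$ and independent of $\kappa$ can be attained.
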